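# FAILURE PROBABILITY GOVERNS PLANNING FROM A SUMMARY OF A HIDDEN MATROID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A resource manager may have to describe what is feasible before anyone says what is wanted. We study this handoff when the feasible sets of $n$ requests form an arbitrary hidden matroid. An encoder writes $L$ bits. A receiver then learns nonnegative additive rewards and commits to a whole plan without feedback. Computation is unrestricted.

If the plan must always be feasible, the best worst-case approximation ratio is $\Theta(\sqrt{n/\log L})$ throughout $n^4\le L\le 2^n$. The lower bound allows randomization, and it holds on instances whose optimal values are public up to a factor of two. A small risk changes the exponent. For fixed $a\ge1$ and $0<\varepsilon<1$, a message of $n^{O(a/\varepsilon)}$ bits gives ratio $n^{1/3+\varepsilon}$ with failure probability $n^{-a}$, and no polynomial length gives an exponent below $1/3$. When the permitted risk is below every inverse polynomial, the exponent for polynomial messages returns to $1/2$. The main tool is a sampling theorem that derives exact independence of a random subset from tests on small sets in a few contractions.

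## 1 INTRODUCTION

Anonymous (2027) asks how much of a resource state must be kept when its objective arrives later. In that model the prices are public, the hidden state at three depths is one number, and the budget must be respected almost surely. Two basic questions lie outside it. What can be kept when the constraint itself is hidden? And how much of the loss comes from insisting on certainty?

A small example shows the second issue. Four requests compete for two slots, and one hidden pair cannot be served together. Let every request be worth one. The optimum is two in all six worlds. An uninformed receiver that may never fail can select only one request. A uniformly random pair fails with probability $1/6$ and earns $5/3$ on average.

We answer both questions for matroid constraints, additive rewards and plans committed without feedback. Under exact safety we determine the approximation ratio up to an absolute constant, for every message length from $n^4$ to $2^n$. At polynomial length its exponent is $1/2$. If failure is allowed with probability $n^{-a}$, for any fixed $a\ge1$, the best exponent over polynomial lengths is $1/3$. Certainty therefore has a polynomial price that no polynomial amount of memory removes.

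The main difficulty is the upper bound with exponent $1/3$. The receiver has to return a set that is exactly independent, although the matroid may contain far more circuits than the message can list. Knowing that a set has nearly full rank is not enough. We give tests that every independent set passes, and we prove that a random sample of any passing set contains no circuit at all, with high probability.

## 2 RELATED WORK

Nearby problems differ in what is hidden and in what the receiver must return (Table 1).

**Table 1:** Summaries prepared before a query or an objective.

| Setting | Hidden object | Output | Guarantee |
|---|---|---|---|
| Resource memory (Anonymous, 2027) | Liability under public prices | Surely safe actions, with feedback | Matching message orders at fixed regret |
| Value sketches (Goemans et al., 2009; Balcan and Harvey, 2018) | Matroid or submodular function | A number | Ratio between $\tilde\Omega(n^{1/3})$ and $\tilde O(n^{1/2})$ |
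| Partition reductions (Abdolazimi et al., 2023; Dughmi et al., 2024) | Matroid | A safe partition matroid | No constant ratio, even for binary matroids |
| This work | Matroid | A feasible set | Exponent $1/2$ without risk, $1/3$ with inverse-polynomial risk |

Value sketches are the closest line of work; see also Badanidiyuru et al. (2012) and Cohavi and Dobzinski (2017). Their upper bounds for general matroids have exponent $1/2$, although they only estimate a value. Our cube-root lower bound is a direct application of the Balcan–Harvey matroids. Storing disjoint independent sets, one part of our surely safe code, follows Cohavi and Dobzinski.

The square-root lower bound uses a rank function of the form "elements minus relations", as in Hrushovski (1993). We truncate it by the uncrossing argument of Balcan and Harvey. The counting step resembles the lower bound for approximate membership of Carter et al. (1978).

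Karger (1998) studies random samples of matroids. Tillich and Zémor (2000) obtain sharp decoding thresholds by counting pivotal coordinates, and one case of our sampling proof is in that spirit. The other case, where few coordinates are pivotal together, needs a different argument.

## 3 MODEL AND INFORMATION CONTRACT

A matroid $M$ on $[n]$ specifies the feasible, or *independent*, sets of requests. Assignments of jobs to compatible machines and forests in a network are standard examples. We write $r$ for rank and $\operatorname{cl}$ for closure. A *circuit* is a minimal dependent set, and a *loop* is a circuit of size one. The symbol $\log$ denotes the binary logarithm.

**Handoff contract.** The encoder sees $M$ and writes $L$ bits. Afterwards the receiver gets the message and rewards $w\in\mathbb R_{\ge0}^n$, and it returns $W\subseteq[n]$. Both parties may use shared or private coins that are independent of the inputs. For every $M$ and $w$ we require

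$$\Pr(W\text{ is dependent})\le\delta,\qquad \mathbb E\big[w(W)\mathbf 1\{W\text{ is independent}\}\big]\ge \frac{\operatorname{OPT}_M(w)}{\gamma}. \tag{1}$$

Here $\operatorname{OPT}_M(w)$ is the largest reward of an independent set. An infeasible plan earns nothing. Let $\Gamma(n,L,\delta)$ be the infimum of the achievable ratios $\gamma$.

**Information timing.** The order of events is

$$\text{Matroid}\longrightarrow\text{Message}\longrightarrow\text{Rewards}\longrightarrow\text{Complete plan}.$$

The message is the receiver's only information about $M$. In contrast to Anonymous (2027), there is no later feasibility guard. Neither party has a time limit.

**Table 2:** Notation for the sampling argument.

| Symbol | Meaning |
|---|---|
| $\operatorname{core}(X)$, $c(X)$ | Union of the circuits inside $X$; its size |
| $Z$ is dependent over $A$ | $r(A\cup Z)<r(A)+\lvert Z\rvert$, where $Z$ may meet $A$ |
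| $\operatorname{pack}(S;A)$ | Largest number of disjoint subsets of $S$, each of size at most $K$ and dependent over $A$ |
| $u$-sample of $S$ | Subset keeping each element independently with probability $u$ |

## 4 MATCHING SAFETY–MEMORY LAWS

**Theorem 1 (Exact-safety law).** *For sufficiently large $n$ and $n^4\le L\le2^n$,*

$$\Gamma(n,L,0)=\Theta\!\left(\sqrt{n/\log L}\right). \tag{2}$$

*The constants are absolute. The upper bound is deterministic, and the lower bound allows randomization.*

**Why the bounds match.** The encoder stores greedy independent sets built from random sequences. One of them has a large overlap with any given optimum. For the lower bound, we hide many small dependent sets in a matroid that is nearly uniform. A message can rule out only a limited number of candidates, and a random task contains none of those it rules out. Sections 5 and 6.1 give the constructions.

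**A smaller exponent with positive risk.** Each hidden conflict in that lower bound is unlikely to survive subsampling. The next theorem bounds what a general matroid can hide from a receiver that subsamples.

**Theorem 2 (Positive-risk law).** *There is an absolute constant $C_0$ such that, for sufficiently large $n$ and $0<\delta\le1/n$, the following hold.*

*(a) For every integer $K\ge2$ and every $L\ge n^{2K+3}/\delta$,*

$$\Gamma(n,L,\delta)\le C_0\,2^K\,\delta^{-6/(K-1)}\,n^{1/3}\log^{4/3}(1/\delta). \tag{3}$$

*The encoder is deterministic, and the receiver uses only private coins.*

*(b) If $L=2^{o(n^{1/3})}$, then $\Gamma(n,L,\delta)=\Omega\big(n^{1/3}/\log(nL)\big)$.*

For $\delta=n^{-a}$, the choice $K=\lceil12a/\varepsilon\rceil+1$ gives ratio at most $n^{1/3+\varepsilon}$ for large $n$. The two regimes are separated by how $\log(1/\delta)$ compares with $\log L$.

**Corollary 4.1 (Risk against memory).** *For fixed integers $s\ge4$ and $a\ge1$, as $n\to\infty$,*

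$$\max\Big\{\frac13,\ \frac12-\frac{3s}{a}\Big\}-o(1)\ \le\ \log_n\Gamma(n,n^s,n^{-a})\ \le\ \min\Big\{\frac12,\ \frac13+\frac{24a}{s}\Big\}+o(1). \tag{4}$$

*In particular, $\Gamma(n,n^s,\delta)=n^{1/2-o(1)}$ whenever $\delta\le n^{-\omega(1)}$.*

## 5 A HARD FAMILY WITH EASY VALUES

The square-root lower bound does not come from uncertainty about how much reward is available.

**Proposition 5.1 (Hidden conflicts).** *Let $k\ge2$ be an integer, $L\ge n\ge2$ and $\delta\le n^{-k-6}$. Then*

$$\Gamma(n,L,\delta)\ge\frac1{10}\sqrt{\frac nk}\,(16n^5L)^{-1/(2k)}. \tag{5}$$

*This holds even under the promise that, for a public number $R$,*

$$\min\{R,|S|/2\}\le r(S)\le\min\{R,|S|\}\qquad\text{for all }S. \tag{6}$$

Since $\operatorname{OPT}_M(w)=\int_0^\infty r(\{x:w_x>t\})\,dt$, the promise determines every optimal value within a factor of two using no bits. Appendix B proves the proposition.

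**Replacing a matroid by a simpler one.** A *safe reduction with ratio $\gamma$* is a random matroid $M'$ with two properties. Every independent set of $M'$ is independent in $M$, and $\mathbb E\operatorname{OPT}_{M'}(w)\ge\operatorname{OPT}_M(w)/\gamma$ for all $w\ge0$.

**Corollary 5.2 (Reductions to linear matroids).** *For large $n$, there is an $n$-element matroid for which every safe reduction to representable matroids, over any fields, has ratio $\Omega(\sqrt{n/\log n})$.*

*Proof.* For $n\ge12$ there are at most $2^{n^3/4}$ representable matroids on $[n]$ (Nelson, 2018). Suppose every matroid has a reduction with ratio $\gamma$. Sending the name of $M'$ then gives $\Gamma(n,n^4,0)\le\gamma$, and Theorem 1 applies. ∎

This includes reductions to partition, laminar, transversal and graphic matroids.

## 6 ACHIEVABILITY

### 6.1 STORED INDEPENDENT SETS

**Theorem 3 (A deterministic menu).** *For every matroid on $n\ge2$ elements and every integer $1\le s\le n$, there is a list of independent sets described by at most $3n^3 6^s$ bits. For every $w\ge0$, some listed set has reward at least $\operatorname{OPT}_M(w)/(5\lceil\sqrt{n/s}\rceil)$.*

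The receiver returns the best listed set. Appendix D gives the proof.

### 6.2 TESTING AND SUBSAMPLING

Large rank does not make a sample independent. Take $m$ disjoint pairs, and call a set independent if it contains at most $t$ complete pairs. In this matroid every set has rank at least half its size, and there are no short circuits when $t$ is large. Nevertheless, a sample at a rate well above $\sqrt{t/m}$ is usually dependent.

Such a sample does reveal the structure: once it contains $t$ complete pairs, every pair is dependent over it. The next theorem shows that, under a quadratic density bound, dependence always leaves a trace of this kind.

**Theorem 4 (Independence of a sample).** *Let $K\ge2$ be an integer, $0<\pi\le1$, $0<q\le1/2$ and $D,\xi\ge0$. Let $S$ be a set of at most $n$ elements in a matroid, and let $X_u$ denote a $u$-sample of $S$. Suppose that*

1. *$S$ contains no circuit of size at most $2K$;*
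2. *$|Z|\le r(Z)^2/\pi$ for every $Z\subseteq S$;*
3. *$\Pr(\operatorname{pack}(S;X_q)>D)\le\xi$;*
4. *$q\sqrt{K^3D/\pi}\le2^{-K-3}$.*

*Then, for every integer $j\ge0$,*

$$\Pr(X_{4^{-j}q}\text{ is dependent})\le n^2\big(2^{-(K-1)j}+2\xi\big). \tag{7}$$

**Why the sample is independent.** Deleting an element from a sample shrinks its core. If it typically shrinks the core by more than $K$ elements, the core decays quickly as the sampling rate falls. Otherwise the elements responsible can be charged to a small hitting set. Two samples then often span the same element of that set. Such coincidences put the element in the span of the core of their union. Condition 2 forces that core to be much larger, so again the core decays quickly as the rate falls. Appendix E gives the proof.

**Making the hypotheses checkable.** The encoder does not know $S$. It splits the ground set greedily into pieces $F$ that minimize $r(F)^2/|F|$. Among pieces for which this ratio is about $\pi$, condition 2 holds automatically.

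If $|S\cap F|\le r(F)$, a $q$-sample of $S$ meets $F$ with probability at most $q\,r(F)$. The sample therefore fits inside a random union of pieces whose law does not depend on $S$ and whose rank is about $q\pi n$. Tables for a few such unions certify condition 3 with $D\approx q\pi n$. The parameter $\pi$ then cancels from condition 4, which becomes $q^3n\ll1$. Appendix F completes the construction.

## 7 DISCUSSION

**Designing the interface.** Three guarantees that look similar need different amounts of information. On the family of Section 5, values can be estimated with no message. A plan with inverse-polynomial risk is available at ratio $n^{1/3+\varepsilon}$ from a polynomial message. A surely feasible plan from a polynomial message loses $n^{1/2-o(1)}$.

**Scope and open directions.** The results are worst cases over matroids. Knapsack-type ledgers, including that of Anonymous (2027), are generally not matroids. The lower bounds rely on commitment without feedback, since a receiver that can test each added element can run the greedy algorithm. We make no efficiency claim for the scheme in Theorem 2. Equation (4) leaves the exact exponent open when $a/s$ stays bounded away from zero and infinity. We also do not know whether one fixed polynomial length achieves $n^{1/3+o(1)}$.

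## 8 CONCLUSION

When a hidden matroid is summarized before additive rewards are known, the permitted failure probability determines the approximation exponent. Exact safety gives the law $\sqrt{n/\log L}$. Any fixed inverse-polynomial risk at most $1/n$ lowers the best exponent over polynomial messages to $1/3$.

## REFERENCES

D. Abdolazimi, A. R. Karlin, N. Klein, and S. Oveis Gharan. Matroid partition property and the secretary problem. In *ITCS*, 2023.

Anonymous. Reward interactions and precision govern resource memory before the task. Under review at ICLR, 2027.

A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *SODA*, 2012.

M.-F. Balcan and N. J. A. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM Journal on Computing*, 47(3), 2018. arXiv:1008.2159.

L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. In *STOC*, 1978.

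K. Cohavi and S. Dobzinski. Faster and simpler sketches of valuation functions. *ACM Transactions on Algorithms*, 13(3), 2017.

S. Dughmi, Y. H. Kalayci, and N. Patel. Limitations of stochastic selection problems with pairwise independent priors. In *STOC*, 2024.

M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

E. Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic*, 62, 1993.

D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 82, 1998.

P. Nelson. Almost all matroids are nonrepresentable. *Bulletin of the London Mathematical Society*, 50, 2018.

J.-P. Tillich and G. Zémor. Discrete isoperimetric inequalities and the probability of a decoding error. *Combinatorics, Probability and Computing*, 9, 2000.

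## GUIDE TO THE APPENDICES

| Block | Contents |
|---|---|
| I. Preliminaries and lower bounds | A: matroid facts; B: Proposition 5.1; C: Theorem 2(b) |
| II. Constructions | D: Theorems 3 and 1; E: Theorem 4; F: Theorem 2(a) and Corollary 4.1 |

# I. Preliminaries and lower bounds

## A CORES AND PACKINGS

The *nullity* of $X$ is $|X|-r(X)$. It is nondecreasing in $X$. An element $x\in X$ belongs to $\operatorname{core}(X)$ exactly when $x\in\operatorname{cl}(X-x)$, or equivalently when deleting $x$ lowers the nullity. The core is nondecreasing in $X$ and has the same nullity as $X$. A set equal to its own core is *cyclic*. Every proper subset of a cyclic set has smaller nullity.

**Lemma A.1.**

*(i) For cyclic $C$, we have $\operatorname{core}(X)=C$ if and only if $C\subseteq X$ and $X\setminus C$ is not dependent over $C$.*

*(ii) For $x\in\operatorname{core}(X)$, put $Z_x=\operatorname{core}(X)\setminus\operatorname{core}(X-x)$. These sets partition $\operatorname{core}(X)$, and $Z_y=Z_x$ for all $y\in Z_x$. Each $Z_x$ is dependent over $\operatorname{core}(X-x)$.*

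*(iii) The number $\operatorname{pack}(S;A)$ is nondecreasing in $A$. If $S$ is independent, then $\operatorname{pack}(S;A)\le r(A)$.*

*Proof.* (i) Suppose $C\subseteq X$. Then $C\subseteq\operatorname{core}(X)$. Equality holds exactly when $C$ and $X$ have the same nullity, that is, when $r(X)=r(C)+|X\setminus C|$.

(ii) Let $C=\operatorname{core}(X-x)$ and $y\in Z_x$. Then $C\subseteq X-y$, so $C\subseteq\operatorname{core}(X-y)$. Both sets have nullity one less than $X$, and the larger is cyclic, so they are equal. Hence $Z_y=Z_x$. The nullity of $C\cup Z_x=\operatorname{core}(X)$ exceeds that of $C$, so $Z_x$ is dependent over $C$.

(iii) By submodularity, $r(A\cup Z)-r(A)$ is nonincreasing in $A$. Now let $U\subseteq S$ be a union of $m$ disjoint sets, each dependent over $A$. Submodularity gives $r(U)\le r(A\cup U)\le r(A)+|U|-m$. If $S$ is independent, then $r(U)=|U|$, so $m\le r(A)$. ∎

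The sets $Z_x$ are the *series classes* of $X$.

## B HIDDEN CONFLICTS

This appendix proves Proposition 5.1. Put

$$R=\Big\lfloor\sqrt{kn/22}\,(16n^5L)^{-1/(2k)}\Big\rfloor.$$

If $R<k$, the right side of (5) is below one and there is nothing to prove. Assume $R\ge k$. Then $k\le n/22$, and hence $4R\le n$. We show that every scheme has $\gamma\ge R/k$. This implies (5), because the floor loses at most a factor of two and $2\sqrt{22}<10$.

### B.1 THE MATROIDS

Form a random family $\mathcal H$ by including each $k$-subset of $[n]$ independently with probability

$$\theta=n^{-4}\Big/\binom{4R}{k}.$$

Let $h(V)$ count the members of $\mathcal H$ contained in $V$. Call $\mathcal H$ *sparse* if $h(V)\le|V|/2$ whenever $|V|\le4R$. A fixed set of size $v\le4R$ violates this condition with probability at most

$$\Big(\theta\binom vk\Big)^{\lfloor v/2\rfloor+1}\le n^{-2v}.$$

Sets of size below two never violate it. Thus $\mathcal H$ fails to be sparse with probability at most $\sum_{v\ge2}n^{-v}\le1/n$.

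For sparse $\mathcal H$, let $d(V)=|V|-h(V)$. This function is submodular. Define

$$r(S)=\min\Big\{R,\ \min_{V\supseteq S,\ |V|\le2R}d(V)\Big\}, \tag{8}$$

where an empty minimum is infinite. The function $r$ is integer-valued and nondecreasing. It satisfies (6), because $|V|/2\le d(V)\le|V|$ for $|V|\le 4R$.

To check submodularity, take sets $S$ and $S'$. If either has value $R$, monotonicity gives the inequality. Otherwise let $V$ and $V'$ attain their values. Then

$$r(S)+r(S')\ge d(V\cup V')+d(V\cap V').$$

The last term is at least $r(S\cap S')$. If $|V\cup V'|\le2R$, then $d(V\cup V')\ge r(S\cup S')$ by definition. Otherwise $2R<|V\cup V'|\le4R$, and sparsity gives $d(V\cup V')>R\ge r(S\cup S')$.

So $r$ is a matroid rank function. Every member of $\mathcal H$ is dependent, as one sees by taking $V$ equal to that member. When $\mathcal H$ is not sparse, use the uniform matroid of rank $R$.

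The task gives reward one to each element of a uniformly random $2R$-set $S$, chosen independently of $\mathcal H$, and zero to all others. By (6), its optimum is always $R$.

### B.2 A MESSAGE CANNOT AVOID THE CONFLICTS

Fix all coins of the scheme. For a message $m$ and a task $S$ whose output has $|W\cap S|\ge k$, let $Z_m(S)$ be the lexicographically first $k$-subset of $W\cap S$. Put $\mu_m(Z)=\Pr_S(Z_m(S)=Z)$. These numbers do not depend on $\mathcal H$, and

$$\mu_m(Z)\le\Pr(Z\subseteq S)\le\zeta:=(2R/n)^k.$$

Call $m$ *bold* if $\sum_Z\mu_m(Z)\ge1/n$. For bold $m$, the quantity $\sum_{Z\in\mathcal H}\mu_m(Z)$ is a sum of independent variables in $[0,\zeta]$ with mean at least $\theta/n$. By the Chernoff bound, it is below $\theta/(2n)$ with probability at most $\exp(-\theta/(8n\zeta))$.

Using $\binom{4R}k\le(4eR/k)^k$, $8e<22$ and the definition of $R$, we get

$$\frac{\theta}{8n\zeta}\ge\frac1{8n^5}\Big(\frac{kn}{22R^2}\Big)^k\ge2L.$$

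Take a union bound over the $2^L$ messages, and note that $2^Le^{-2L}\le1/n$. With probability at least $1-2/n$, the family $\mathcal H$ is sparse and every bold message satisfies $\sum_{Z\in\mathcal H}\mu_m(Z)\ge\theta/(2n)$. Call this event $\mathcal G$.

Now average over the coins. If $\mathcal G$ holds and the encoder sends a bold message, the plan is dependent with probability at least $\theta/(2n)$ over $S$. Since $\theta\ge2n^{-k-4}$,

$$\Pr(\mathcal G\text{ holds and the message is bold})\le2n\delta/\theta\le1/n.$$

A message that is not bold produces $|W\cap S|\ge k$ with probability below $1/n$. Altogether, $\Pr(|W\cap S|\ge k)\le4/n$. The expected reward is therefore at most $k-1+4R/n\le k$, which gives $\gamma\ge R/k$. ∎

## C THE CUBE-ROOT LOWER BOUND

We use the extremal construction of Balcan and Harvey (2018), with integer rounding suppressed as in their statement. For $8\le N=2^{o(n^{1/3})}$, there are $N$ subsets $A_1,\dots,A_N$ of $[n]$, each of size $n^{1/3}$, with the following property. For every labeling of these sets as low or high, some matroid gives the low sets rank $8\log N$ and makes the high sets independent.

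*Proof of Theorem 2(b).* Take $N=n^2L$ and choose the labels as independent fair bits. Suppose a scheme has $\gamma\le n^{1/3}/(16\log N)$. Give it the task $w=\mathbf 1_{A_i}$, and guess "high" exactly when $|W\cap A_i|>8\log N$.

If $A_i$ is low, this guess requires a dependent plan, so it has probability at most $1/n$. If $A_i$ is high, the expected reward is at least $16\log N$, while the reward never exceeds $n^{1/3}$. The guess then has probability at least $8n^{-1/3}\log N\ge3/n$.

Every label can thus be recovered from the message with probability at least $1/2+1/n$. Let $h_2$ be the binary entropy function. Independence of the labels and Fano's inequality, conditional on the shared coins, give

$$L\ge N\big(1-h_2(1/2-1/n)\big)\ge2N/n^2=2L.$$

This is a contradiction. ∎

# II. Constructions

## D THE DETERMINISTIC MENU

*Proof of Theorem 3.* Put $g=\lceil\sqrt{n/s}\rceil$. The list has three parts.

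**Singletons.** List every element that is not a loop. This takes $n$ bits.

**Disjoint independent sets.** For $i=1,\dots,g$, let $B_i$ be a maximal independent subset of the elements outside $B_1,\dots,B_{i-1}$. List these sets. Their sizes are nonincreasing, so the remainder $E_0$ has rank at most $|B_g|\le n/g\le gs$.

**Greedy sets.** Draw $gs$ elements of $[n]$ uniformly and independently, in $s$ blocks of length $g$. Scan them in order, keeping each element that is not spanned by earlier ones. The kept set is independent.

Fix an ordered independent set $(x_1,\dots,x_m)$ with $m\le gs$, and put $\ell=\lfloor m/(2g)\rfloor$. For $i\le\ell$, say that block $i$ *succeeds* if an element of $\{x_1,\dots,x_{2gi}\}$ is kept during that block.

Fewer than $gi$ draws precede any draw of block $i$. They span fewer than $gi$ of these $2gi$ independent elements. Hence, conditional on all earlier blocks, block $i$ succeeds with probability at least

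$$1-(1-gi/n)^g\ge1-e^{-i/s}\ge\frac{i}{2s}.$$

All $\ell$ blocks succeed with probability at least $s!/(2s)^s\ge6^{-s}$.

Repeat the experiment $n^26^s$ times. A fixed ordered set is missed by every repetition with probability at most $e^{-n^2}$. There are at most $e\cdot n!<e^{n^2}$ ordered sets. So some outcome serves all of them, and we list its greedy sets. The total length is at most $n(1+g+n^26^s)\le3n^36^s$ bits.

**Reward.** Let $I$ be optimal, and let $v$ be the largest reward of a listed set. The sets $B_i$ give $w(I\setminus E_0)\le gv$. Order $I\cap E_0$ as $x_1,\dots,x_m$ by nonincreasing reward. Some greedy set has reward at least $\sum_{i\le\ell}w(x_{2gi})$, because elements kept in different blocks are distinct. If $m\ge1$, then

$$w(I\cap E_0)\le2g\,w(x_1)+2g\sum_{i\le\ell}w(x_{2gi})\le4gv.$$

Thus $w(I)\le5gv$. ∎

*Proof of Theorem 1.* For the upper bound, take $s=\lfloor\log_6(L/(3n^3))\rfloor$ in Theorem 3. In the stated range, $1\le s\le n$ and $s=\Theta(\log L)$. For the lower bound, take $k=\lceil\log(16n^5L)\rceil=O(\log L)$ in Proposition 5.1. ∎

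## E PROOF OF THE SAMPLING THEOREM

Restrict the matroid to $S$, so that all closures lie in $S$. Put

$$G(u)=\mathbb E\,c(X_u)^2,\qquad \lambda=q\sqrt{K^3D/\pi}.$$

The function $G$ is a nondecreasing polynomial on $[0,1]$, and $\Pr(X_u\text{ is dependent})\le G(u)\le n^2$. We first prove

$$G(u)\le\frac{uG'(u)}K+8\lambda\,G(2u)+n^2\xi\qquad(0<u\le q). \tag{9}$$

Write $X=X_u$. By Lemma A.1(ii),

$$c(X)^2=\sum_Z|Z|\,c(X),$$

where $Z$ ranges over the series classes of $X$. Call a class *short* if it has at most $K$ elements, and *long* otherwise.

By condition 3 and monotonicity, the event $\operatorname{pack}(S;X)>D$ has probability at most $\xi$. It contributes at most $n^2\xi$ to $G(u)$. It remains to bound the long classes, and the short classes outside this event.

### E.1 LONG CLASSES

For $x\in\operatorname{core}(X)$, we have $c(X)^2-c(X-x)^2\ge|Z_x|\,c(X)$. Hence the long classes contribute at most

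$$\frac1K\,\mathbb E\sum_{x\in X}\big(c(X)^2-c(X-x)^2\big)=\frac{uG'(u)}K. \tag{10}$$

The equality is the Margulis–Russo formula, obtained by differentiating one coordinate probability at a time.

### E.2 CHARGING SHORT CLASSES TO A HITTING SET

For each cyclic $C$ with $\operatorname{pack}(S;C)\le D$, let $H(C)$ be the union of the sets in one fixed maximum packing. Then $|H(C)|\le KD$. By maximality, $H(C)$ meets every set of size at most $K$ that is dependent over $C$. For all other cyclic $C$, put $H(C)=\varnothing$.

For $Y\subseteq S$ and $x\in\operatorname{cl}(Y)\setminus Y$, define

$$Q_x(Y)=\operatorname{core}(Y+x)\setminus\big(\operatorname{core}(Y)+x\big)\ \subseteq\ Y\setminus\operatorname{core}(Y).$$

Let $\Phi_x(Y)$ be the indicator of the event that $x\in\operatorname{cl}(Y)\setminus Y$ and $|Q_x(Y)|<K$.

Suppose $\operatorname{pack}(S;X)\le D$, and let $Z$ be a short class of $X$. Put $C=\operatorname{core}(X)\setminus Z$. By Lemma A.1, the set $C$ is cyclic, $\operatorname{pack}(S;C)\le D$, and $Z$ is dependent over $C$. So some $x\in Z$ lies in $H(C)$. For this element,

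$$\operatorname{core}(X-x)=C,\qquad Q_x(X-x)=Z-x,\qquad \Phi_x(X-x)=1.$$

Condition 1 gives $c(X)>2K$. Therefore $c(X)\le2|C|$, and the class contributes $|Z|\,c(X)\le2K\,c(X-x)$. Distinct classes are charged to distinct elements. The expected contribution of the short classes is thus at most

$$2K\,\mathbb E\sum_{x\in X}c(X-x)\,\Phi_x(X-x)\,\mathbf 1\{x\in H(\operatorname{core}(X-x))\}.$$

For any function $\psi$,

$$\mathbb E\big[\mathbf 1\{x\in X\}\psi(X-x)\big]=\frac u{1-u}\,\mathbb E\big[\mathbf 1\{x\notin X\}\psi(X)\big].$$

From now on, $C$ denotes the random set $\operatorname{core}(X)$. Put $\sigma_x=\mathbb E[\Phi_x(X)\mid C]$. Since $u\le1/2$, the short classes contribute at most

$$4Ku\;\mathbb E\Big[|C|\sum_{x\in H(C)}\sigma_x\Big]. \tag{11}$$

### E.3 TWO SAMPLES WITH THE SAME CORE

Given $C$, let $X'$ be an independent copy of $X$ with the same conditional law. By Lemma A.1(i), the set $X'\setminus C$ is a $u$-sample of $S\setminus C$ conditioned not to be dependent over $C$. This is a decreasing event.

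Harris's inequality (1960) states that conditioning a product measure on a decreasing event cannot increase the mean of an increasing function. It has two consequences here:

$$\Pr(y\in X\mid C)\le u\quad(y\notin C),\qquad \mathbb E\,c(X\cup X')^2\le G(2u). \tag{12}$$

For the second, fix $X$ and apply the inequality to $Y\mapsto c(X\cup Y)^2$. This replaces $X'$ by an unconditioned $u$-sample independent of $X$. The union of two independent $u$-samples is a $(2u-u^2)$-sample.

Given $C$, the event $\Phi_x(X)=\Phi_x(X')=1$ has probability $\sigma_x^2$. On this event write $Q=Q_x(X)$ and $Q'=Q_x(X')$. We split it into two cases.

**The sets $Q$ and $Q'$ meet.** By (12) and $|Q|<K$, this case has conditional probability at most

$$\sum_{y\notin C}\Pr\big(\Phi_x(X)=1,\ y\in Q_x(X)\mid C\big)^2\le uK\sigma_x.$$

**The sets $Q$ and $Q'$ are disjoint.** Let $\tau_x$ be the conditional probability of this case. We claim that it implies

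$$x\in\operatorname{cl}\big(\operatorname{core}(X\cup X')\big). \tag{13}$$

The sets $(C\cup Q)+x$ and $(C\cup Q')+x$ are cyclic. In particular, $x$ is spanned both by $C\cup Q$ and by $C\cup Q'$. Take any $y\in Q$. Since $y\notin C\cup Q'$, the set $(X\cup X')-y$ spans $x$. That set also contains $(C\cup Q)-y$, and by cyclicity $(C\cup Q)-y+x$ spans $y$. Hence $(X\cup X')-y$ spans $y$, that is, $y\in\operatorname{core}(X\cup X')$. So this core contains $C\cup Q$, which proves (13).

By condition 2, the closure in (13) has at most $c(X\cup X')^2/\pi$ elements. Therefore

$$\sum_x\tau_x\le\frac1\pi\,\mathbb E\big[c(X\cup X')^2\mid C\big].$$

The two cases give $\sigma_x^2\le\tau_x+uK\sigma_x$, and so $\sigma_x\le\sqrt{\tau_x}+uK$. Sum over $H(C)$ and apply Cauchy–Schwarz:

$$\sum_{x\in H(C)}\sigma_x\le\sqrt{\frac{KD}{\pi}}\sqrt{\mathbb E\big[c(X\cup X')^2\mid C\big]}+uK^2D.$$

Substitute this into (11). A second application of Cauchy–Schwarz, together with (12) and $\mathbb E|C|\le G(u)$, bounds the short classes by

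$$4Ku\sqrt{\frac{KD}\pi}\sqrt{G(u)G(2u)}+4K^3u^2D\,G(u)\le(4\lambda+4\lambda^2)\,G(2u)\le8\lambda\,G(2u).$$

Here we used $u\le q$, $\pi\le1$ and $\lambda\le1$. With (10), this proves (9).

### E.4 SOLVING THE INEQUALITY

Let $0<v\le q/4$, and put $\eta=8\lambda G(4v)+n^2\xi$. For $u\in[v,2v]$, inequality (9) gives

$$\frac{d}{du}\big(u^{-K}G(u)\big)=Ku^{-K-1}\Big(\frac{uG'(u)}K-G(u)\Big)\ge-Ku^{-K-1}\eta.$$

Integrating from $v$ to $2v$ yields $G(v)\le2^{-K}G(2v)+\eta$. Condition 4 says that $8\lambda\le2^{-K}$. Hence

$$G(v)\le2^{1-K}G(4v)+n^2\xi.$$

Iterate this $j$ times, starting from $G(q)\le n^2$. Since $2^{1-K}\le1/2$, the additive terms sum to at most $2n^2\xi$. This proves (7). ∎

## F THE POSITIVE-RISK CODE

This appendix proves Theorem 2(a). The public parameters are

$$\xi=\frac{\delta}{4n^2},\qquad t=4+\ln\frac2\xi,\qquad q=\big(4^{K+3}K^3tn\big)^{-1/3},$$

$$j=\Big\lceil\frac{\log(2n^2/\delta)}{K-1}\Big\rceil,\qquad p=4^{-j}q,\qquad J=\lceil\log n\rceil+1.$$

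### F.1 PIECES AND LAYERS

Discard the loops. Among the remaining elements, repeatedly remove a nonempty set $F$ that minimizes the *price* $r(F)^2/|F|$. Ranks are always taken in the original matroid. Call the removed sets *pieces*. Their prices are nondecreasing and lie in $[1/n,1]$.

For each $\pi\in\{1,1/2,\dots,2^{1-J}\}$, let *layer* $\pi$ consist of the pieces with price in $[\pi,2\pi)$. Every subset of a layer was still available when the first piece of that layer was chosen. Therefore

$$|Z|\le r(Z)^2/\pi\quad\text{for every }Z\text{ inside layer }\pi,\qquad \sum_{F\text{ in layer }\pi}r(F)^2\le2\pi n. \tag{14}$$

A piece of layer $\pi$ is *large* if $r(F)>q\pi n$, and *small* otherwise. By (14), the ranks of the large pieces of one layer sum to at most $2/q$. The union $E_{\rm large}$ of all large pieces thus has rank at most $2J/q$. Let $E_\pi$ be the union of the small pieces of layer $\pi$.

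### F.2 RANDOM CONTEXTS

Fix a layer, and put $D=tq\pi n$. A *context* $A$ is the union of a random collection of its small pieces. Each small piece $F$ is included independently with probability $\min\{1,q\,r(F)\}$.

Let $Y$ be the sum of $r(F)/(q\pi n)$ over the included pieces. Its summands are independent and lie in $[0,1]$. By (14), $\mathbb EY\le2$, so $\mathbb Ee^Y\le e^{2(e-1)}\le e^4$. Subadditivity of rank and Markov's inequality give

$$\Pr(r(A)>D)\le\Pr(Y>t)\le e^{4-t}=\xi/2. \tag{15}$$

Say that $A$ *refutes* $S$ if $r(A)\le D<\operatorname{pack}(S;A)$. By Lemma A.1(iii), no context refutes an independent set.

Draw $T=\lceil2n/\xi\rceil$ contexts independently. If a set is refuted with probability more than $\xi/2$, it escapes all the draws with probability at most $e^{-n}$. There are at most $2^n$ sets. Hence some list of $T$ contexts refutes every such set. The encoder fixes one such list for each layer.

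### F.3 THE MESSAGE AND ITS TESTS

The message records:

- the loops, the pieces and the ranks of the pieces;
- which sets of size at most $2K$ are dependent;
- for each listed context with $r(A)\le D$, which sets of size at most $K$ are dependent over it.

Its length is $O(n^{2K}+JTn^K)=O(n^{2K+2}/\delta)$, with an absolute constant. This is at most $n^{2K+3}/\delta$ for large $n$.

The receiver *accepts* a set $S\subseteq E_\pi$ if it passes three tests:

1. $|S\cap F|\le r(F)$ for every piece $F$;
2. $S$ contains no dependent set of size at most $2K$;
3. no listed context of layer $\pi$ refutes $S$.

All three tests can be evaluated from the message. Every independent subset of $E_\pi$ is accepted.

**Lemma F.1.** *A $p$-sample of an accepted set is dependent with probability at most $\delta$.*

*Proof.* Let $S\subseteq E_\pi$ be accepted. We check the four conditions of Theorem 4. The second test gives condition 1, and (14) gives condition 2.

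By the third test and the choice of the list, a fresh context refutes $S$ with probability at most $\xi/2$. With (15), this gives

$$\Pr(\operatorname{pack}(S;A)>D)\le\xi.$$

By the first test, a $q$-sample $X_q$ of $S$ meets a piece $F$ with probability at most $\min\{1,q\,r(F)\}$. These events are independent across pieces. We can therefore couple $X_q$ with a context $A$ so that $X_q\subseteq A$. Lemma A.1(iii) now gives condition 3.

Finally,

$$q^2K^3D/\pi=K^3tq^3n=4^{-K-3},$$

which is condition 4. Theorem 4 bounds the failure probability by $n^22^{-(K-1)j}+2n^2\xi\le\delta$. ∎

### F.4 CHOOSING THE PLAN

Given $w$, let $w_{\max}$ be the largest reward of an element that is not a loop, or zero if there is no such element. Let $S^*$ be an accepted set of maximum reward over all layers.

An optimal set splits into its part in $E_{\rm large}$ and its parts in the sets $E_\pi$. The first part has at most $2J/q$ elements, and the other parts are accepted. Thus

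$$\operatorname{OPT}_M(w)\le\frac{2J}q\,w_{\max}+J\,w(S^*). \tag{16}$$

If $p<2\delta$, then $4J/p>n$, and returning the best single element already achieves ratio $4J/p$.

Suppose $p\ge2\delta$. By Lemma F.1, a $p$-sample of $S^*$ earns at least $(p-\delta)w(S^*)\ge p\,w(S^*)/2$ in expectation, with dependent outcomes counted as zero. The receiver returns this sample if $p\,w(S^*)/2\ge w_{\max}$. Otherwise it returns the best single element. By (16), the ratio is at most $2J/q+2J/p\le4J/p$. In every case the failure probability is at most $\delta$.

It remains to evaluate $4J/p$. Since $\delta\le1/n$, both $J$ and $t$ are $O(\log(1/\delta))$. Moreover,

$$4^j\le4\,(2n^2/\delta)^{2/(K-1)}\le16\,\delta^{-6/(K-1)},\qquad \frac1q=4^{1+K/3}K\,(tn)^{1/3}=O\big(2^K(tn)^{1/3}\big).$$

Multiplying these bounds gives (3). ∎

### F.5 THE EXPONENTS

*Proof of Corollary 4.1.* Theorem 1 gives the upper exponent $1/2$, and Theorem 2(b) gives the lower exponent $1/3$.

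If $s\ge16a$, take $K=\lfloor(s-a-3)/2\rfloor$. Then $n^{2K+3}/\delta\le n^s$ and $K-1\ge s/4$. Theorem 2(a) gives exponent at most $1/3+24a/s$. If $s<16a$, this bound exceeds $1/2$ and already holds.

If $a\ge12$, take $k=a-6\ge a/2$ in Proposition 5.1. This gives exponent at least $1/2-(s+5)/a\ge1/2-3s/a$. If $a<12$, this bound is negative and already holds.

Finally, $\Gamma$ is nonincreasing in $\delta$. If $\delta\le n^{-\omega(1)}$, the lower bound therefore applies for every fixed $a$. Together with Theorem 1, this proves the last assertion. ∎
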